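# A Sharp Nyquist Threshold for Estimating Mutual Interactions from Synchronizing Transients

Claude

*Autonomous unpublished manuscript*

## Abstract

Synchronizing oscillators reveal their interactions only before they synchronize. In this paper, we study how stably pairwise phase coupling functions with $M$ frequency components can be estimated from a fixed finite set of transients. We consider $N$ oscillators that obey a real-analytic phase model with a linearly stable synchronous state. We show that every estimator amplifies bounded observation errors, in the worst case, by a factor at least proportional to $M$. The factor is exponential in $M$ if the phase differences seen by some oscillator sweep a total length less than $2\pi(N-1)$ in the maximum norm. For every $N\ge3$, both the threshold and the exponent of the linear bound are sharp. For any $\delta,\alpha>0$, we construct a network with one transient of length less than $2\pi(N-1)+\delta$ whose continuous observation determines all coupling functions with amplification $O(M^{1+\alpha})$.

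## 1 Introduction

The phase model describes weakly interacting oscillators by their frequencies and phase coupling functions (Kuramoto, 1984; Nakao, 2016). In applications, the coupling functions are unknown, and one fits a model with $M$ frequency components to time-series data. A larger $M$ gives a more expressive model, but it also makes the fit more sensitive to errors in the data.

Hashimoto et al. (2022) made this dependency on $M$ a criterion for comparing algorithms. They bounded the effect of a data perturbation on one step of gradient descent. Their bound has order $M^2\sqrt M$ for a direct Fourier fit and order $M$ for a method using powers of a Koopman eigenfunction. For their Koopman generalized multiparameter eigenvalue (KGME) approach, it has no explicit dependency on $M$. It is natural to ask whether such a guarantee can hold for the final estimate.

How much data is needed has mainly been investigated numerically (Levnajić & Pikovsky, 2011; Panaggio et al., 2019). The closest discussion is that of Pikovsky (2018). He counts $2M(N-1)+1$ unknowns per oscillator, requires as many sufficiently independent observations, and finds that a large synchronizing network needs many transients. This count leaves open how many independent observations a transient contains. Rigorous results address other aspects of the problem. Dönmez & Rink (2026) bound the reconstruction error under bounded noise in terms of the pseudoinverse of a library matrix. Boullé et al. (2026) prove a zero-one law for identification from one noiseless experiment, and they name quantitative stability as a next step. Li et al. (2021) study identifiability from distributions of trajectories.

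In this paper, we prove lower bounds that hold for all estimators, and we construct examples showing that they are sharp. The relevant quantity is the length $\Lambda_i$, in the maximum norm, swept by the phase differences between oscillator $i$ and the others. Up to exponentially small terms, the transients carry at most about $M\Lambda_i/\pi$ numbers about the couplings acting on oscillator $i$, however densely they are sampled. Comparison with the number of unknowns gives the threshold $2\pi(N-1)$.

This counting follows the idea of the density theorem of Landau (1967). For sampling along curves, Jaming et al. (2021) found the Nyquist rate of spirals, and Ehler & Gröchenig (2026) obtained lower bounds on length on spheres. For general bandlimited fields, Gröchenig et al. (2015) showed that stable sampling is possible with arbitrarily small path density. In our problem, the pairwise structure leads to a positive critical length, and we determine it exactly. The main difficulty in proving sharpness is that the curve cannot be chosen freely. It has to be generated by a pairwise model, and it has to end in synchronization.

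For real-analytic models with a linearly stable synchronous state and finitely many synchronizing transients, our contributions are the following (see Table 1):

- We show that the sensitivity of the estimation problem grows at least linearly in $M$.
- We show that it grows at least exponentially if $\Lambda_i<2\pi(N-1)$ for some $i$. A corresponding bound holds within the model class of the KGME approach.
- For every $N\ge 3$, we construct a network and a single transient, arbitrarily close to the threshold, with sensitivity $O(M^{1+\alpha})$ for any prescribed $\alpha>0$.

**Table 1.** Dependency on the number of frequency components $M$.

| Setting | Dependency |
|---|---|
| One gradient step of Fourier / Power / KGME (upper bounds of Hashimoto et al.) | $M^2\sqrt M$ / $M$ / $1$ |
| Estimation from any fixed finite set of transients | $\ge cM$ |
| Estimation with some $\Lambda_i<2\pi(N-1)$, or with $N=2$ | $\ge e^{cM}$ |
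| Estimation from one constructed transient, $N\ge3$, all $\Lambda_i<2\pi(N-1)+\delta$ | $\le CM^{1+\alpha}$ |

## 2 Preliminaries

We introduce the phase model and the two quantities that we compare.

### 2.1 Phase model

For $N\ge2$, consider

$$\dot\theta_i=\omega+\Gamma_i(\theta),\qquad i=1,\dots,N. \tag{1}$$

Here, $\Gamma=(\Gamma_i)$ is $2\pi$-periodic in each variable, depends only on the differences $\psi_{i,k}=\theta_k-\theta_i$, and satisfies $\Gamma(0)=0$. We regard $\omega$ as known and use the rotating frame, so that $\omega=0$. The phases are lifted to $\mathbb R$, and $|\cdot|$ is the maximum norm. We call $\Gamma$ *stable* if the linearization of (1) at $0$, acting on $\mathbb R^N/\mathbb R(1,\dots,1)$, has only eigenvalues with negative real part.

The model is *pairwise* if

$$\Gamma_i(\theta)=\sum_{k\ne i}\Gamma_{i,k}(\psi_{i,k}),\qquad \Gamma_{i,k}(0)=0.$$

Let $\mathcal T_M$ be the $2M$-dimensional space of real trigonometric polynomials of degree at most $M$ that vanish at $0$. Let $\mathcal P_M$ be the space of pairwise models $f$ with all $f_{i,k}\in\mathcal T_M$, and let $\|f\|=\max_{i,k}\|f_{i,k}\|_\infty$.

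An *experiment* consists of a stable real-analytic $\Gamma$ and finitely many solutions $\theta^1,\dots,\theta^L$ on $[0,\infty)$ whose phase differences converge to multiples of $2\pi$. We call these solutions *transients*. The model $\Gamma$ of an experiment need not be pairwise. Positive constants $c,C$ may depend on the experiment and other fixed parameters, but not on $M$.

### 2.2 Sensitivity and swept length

For a perturbation $f$, let $\tilde\theta^l$ be the solution of the model $\Gamma+f$ with $\tilde\theta^l(0)=\theta^l(0)$. We define the change in the data and the *sensitivity* by

$$D(f)=\max_l\sup_{t\ge0}|\tilde\theta^l(t)-\theta^l(t)|,\qquad \kappa_M=\limsup_{\mathcal P_M\ni f\to0}\frac{\|f\|}{D(f)},$$

where the value $\infty$ is allowed. If an estimator returns the true model from noiseless data for all small $f\in\mathcal P_M$, then its Lipschitz constant is at least $\kappa_M$.

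Biased and regularized estimators are limited as well. The midpoint of the two data sets is an observation of both $\Gamma$ and $\Gamma+f$ with error at most $D(f)/2$. On this input, any estimator has error at least $\|f\|/2$ for one of the two models.

The *swept length* of oscillator $i$ is

$$\Lambda_i=\sum_{l=1}^L\int_0^\infty\max_{k\ne i}|\dot\psi^l_{i,k}(t)|\,dt.$$

It is finite because the transients converge exponentially.

**Remark 1.** We give the estimator the phases at all times, so our lower bounds also hold for sampled data. Multiplying both $\Gamma$ and $f$ by a positive constant only rescales time and preserves $\Lambda_i$ and $D(f)$. Thus, the results cover arbitrarily weak interactions.

## 3 Lower bounds for estimating phase models

We first rule out a sensitivity that is independent of $M$. All proofs are given in the appendices.

**Theorem 2.** *For every experiment, there exists $c>0$ with the following property. For all sufficiently large $M$ and all $0<\delta\le c$, some $f\in\mathcal P_M$ satisfies $\|f\|=\delta$ and $D(f)\le\delta/(cM)$. In particular, $\kappa_M\ge cM$.*

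The next theorem is our main lower bound. It allows the error to be measured only on prescribed arcs, such as the phase differences that were actually visited. Hence the instability is not merely an effect of extrapolation.

**Theorem 3.** *Consider an experiment and fix $i$. For $k\ne i$, let $E_k$ be a closed arc of $\mathbb R/2\pi\mathbb Z$ or the whole circle. Assume*

$$0<d<\frac1\pi\Big(\sum_{k\ne i}|E_k|-\Lambda_i\Big).$$

*Then there exists $c>0$ such that, for all sufficiently large $M$, there is a subspace $V_M\subset\mathcal P_M$ of dimension at least $dM$ whose elements $f$ have the following properties.*

1. *Only the functions $f_{i,k}$ can be nonzero, and $\|f\|=\max_k\max_{E_k}|f_{i,k}|$.*
2. *If $\|f\|\le c$, then $D(f)\le e^{-cM}\|f\|$.*

*In particular, if $\Lambda_i<2\pi(N-1)$, then $\kappa_M\ge e^{cM}$ for some $c>0$ and all sufficiently large $M$.*

The admissible size of $f$ does not decrease with $M$. Below the threshold, two models at a fixed distance therefore generate data that are exponentially close for all time. Platte et al. (2011) proved an exponential bound of a similarly algorithm-independent kind for approximation from equispaced samples.

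The proof uses two lemmas. The first counts the degrees of freedom that are visible along a curve. Its proof borrows the Gaussian multiplier from sampling theory (Qian, 2003; Schmeisser & Stenger, 2007).

**Lemma 4.** *Consider finitely many real-analytic curves $\gamma$ in $\mathbb R^n$, defined on compact intervals, whose total length in the maximum norm is less than $\ell$. There exists $c>0$ such that, for all sufficiently large $M$, $\mathcal T_M^n$ has a subspace of codimension at most $\ell M/\pi$ whose elements satisfy*

$$\Big|\sum_{k=1}^nf_k(\gamma_k(t))\Big|\le e^{-cM}\max_k\|f_k\|_\infty$$

*on all the curves.*

The second lemma controls the data near synchronization. We write $x$ and $\tilde x$ for the classes of $\theta$ and $\tilde\theta$ in $\mathbb R^N/\mathbb R(1,\dots,1)$.

**Lemma 5.** *Let $\Gamma$ be $C^1$ and stable. There are a Euclidean norm $|\cdot|_*$ and constants $\lambda,\mu_0,C>0$ such that the following holds for every sufficiently small ball $U$ centered at $0$. Let $g$ be a $C^1$ perturbation with $|g(x)|\le\mu|x|_*$ on $U$, where $\mu\le\mu_0$. Let $\theta$ and $\tilde\theta$ solve the models $\Gamma$ and $\Gamma+g$, with $x(T),\tilde x(T)\in U$. Then, for $t\ge T$,*

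$$|\tilde x(t)|_*\le e^{-\lambda(t-T)}|\tilde x(T)|_*,\qquad |\tilde\theta(t)-\theta(t)|\le C\big(|\tilde\theta(T)-\theta(T)|+\mu\big).$$

## 4 Stability analysis above the threshold

We now show that one transient can determine all $N(N-1)$ coupling functions with nearly the smallest possible length and nearly the smallest possible order of sensitivity.

**Theorem 6.** *Let $N\ge3$, $\delta>0$, and $0<\alpha<1$. There exist $M_0$, a model $\Gamma\in\mathcal P_{M_0}$, and an experiment with a single transient $\theta$ such that*

$$\max_i\Lambda_i<2\pi(N-1)+\delta$$

*and the following holds for some $T,C>0$. Let $M\ge1$ and $f\in\mathcal P_M$. If a solution $\tilde\theta$ of the model $\Gamma+f$ satisfies $\sup_{[0,T]}|\tilde\theta-\theta|\le\epsilon\le1/(CM)$, then*

$$\|f\|\le CM^{1+\alpha}\epsilon. \tag{2}$$

*In particular, $\kappa_M\le CM^{1+\alpha}$. These conclusions hold on a nonempty open set of models in $\mathcal P_{M_0}$ and initial states.*

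The estimate (2) requires no prior bound on $f$ and no knowledge of the initial state. Suppose that $M\ge M_0$ and that $\theta$ is observed on $[0,T]$ with error at most $\epsilon/2$. Then any model in $\mathcal P_M$ that reproduces the observation to within $\epsilon/2$ has error at most $CM^{1+\alpha}\epsilon$.

To prove Theorem 6, we use a form of weighted diagonal dominance. We call a solution *$\alpha$-dominant* if, for each $i$, there are weights $\beta_k>0$ and compact time intervals $I_k$ ($k\neq i$) with the following properties. On $I_k$, the derivative $\dot\psi_{i,k}$ does not vanish, $\psi_{i,k}$ changes by more than $2\pi$, and

$$2\sum_{m\ne i,k}\beta_m r_{k,m}^\alpha<\beta_k,\qquad r_{k,m}=\max_{I_k}\bigg|\frac{\dot\psi_{i,m}}{\dot\psi_{i,k}}\bigg|. \tag{3}$$

**Proposition 7.** *Let $0<\alpha<1$. Every $\alpha$-dominant solution of a $C^1$ model satisfies the stability estimate of Theorem 6 for some $T,C>0$.*

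**Proposition 8.** *Let $N\ge3$, $\delta>0$, and $0<\alpha<1$. Some smooth stable pairwise model has an $\alpha$-dominant synchronizing solution with $\max_i\Lambda_i<2\pi(N-1)+\delta$.*

For $N\ge4$, the solution consists of $N-1$ stages. In stage $r$, oscillators $1,\dots,r$ make slightly more than one turn together while the others almost rest. For $N=3$, the phase differences follow a flow on a two-dimensional torus. A trajectory cannot cross itself there, and we use a separate construction.

Theorems 2, 3, and 6 together determine both critical values.

**Corollary 9.** *Let $N\ge3$. Among experiments with $\kappa_M=e^{o(M)}$, the infimum of $\max_i\Lambda_i$ is $2\pi(N-1)$. The infimum of the exponents $p$ for which some experiment has $\kappa_M=O(M^p)$ is $1$. Both statements remain true if only one transient is allowed.*

**Remark 10.** The threshold is a sharp necessary condition, but exceeding it is not sufficient. For example, repeating a transient increases $\Lambda_i$ without changing $\kappa_M$. The networks in Theorem 6 are specially designed and have widely separated time scales. We do not estimate how $M_0$ and $C$ depend on $N$, $\delta$, and $\alpha$.

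## 5 Results for specific models

### 5.1 Comparison to the KGME approach

The KGME approach uses the model

$$\Gamma^A_i(\theta)=\frac{2}{M(M+1)}\sum_{j=1}^M\arg\Big(\sum_{k=1}^Na^j_{i,k}e^{\sqrt{-1}j\psi_{i,k}}\Big) \tag{4}$$

with complex matrices $A^j=(a^j_{i,k})$. This model is not pairwise, but it has the same instability.

**Corollary 11.** *Fix $A^1,\dots,A^{M_0}$ with row sums $1$ and $\sum_k|(A^j-I)_{i,k}|<1$ for all $i,j$, and let $A^j=I$ for $j>M_0$. Assume that (4) with $M=M_0$ and fixed initial states defines an experiment with $\Lambda_i<2\pi(N-1)$ for some $i$. Then there exists $c>0$ such that, for all sufficiently large $M$, there are parameters $\tilde A$ arbitrarily close to $A$, with row sums $1$ and $\Gamma^{\tilde A}\ne\Gamma^A$, that satisfy*

$$D(\Gamma^{\tilde A}-\Gamma^A)\le e^{-cM}\min\Big\{\max_{j,m,k}|\tilde a^j_{m,k}-a^j_{m,k}|,\ \sup_\theta|\Gamma^{\tilde A}(\theta)-\Gamma^A(\theta)|\Big\}.$$

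This does not contradict the theorem of Hashimoto et al. (2022), which concerns one gradient step under assumptions on estimated subspaces. It shows that, below the threshold, an algorithm that recovers the models (4) from noiseless data cannot have a Lipschitz constant that is polynomial in $M$.

### 5.2 Two oscillators

The synthetic examples of Hashimoto et al. have $N=2$. In this case, no fixed finite set of transients avoids the exponential growth. Thus, the assumption $N\ge3$ in Theorem 6 is necessary.

**Corollary 12.** *Every experiment with $N=2$ satisfies $\kappa_M\ge e^{cM}$ for some $c>0$ and all sufficiently large $M$.*

### 5.3 Kuramoto model

Consider the Kuramoto model $\Gamma_{i,k}=N^{-1}\sin$, repeatedly displaced from synchronization.

**Corollary 13.** *Assume that the initial phases of each of the $L$ transients lie in an interval of length $\rho\in(0,\pi/3]$. If $L<(N-1)/2$, then the conclusions of Theorem 3 hold for every $i$, with $E_k=[-\rho/2,\rho/2]$ and some $d>0$.*

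Two transients, in which oscillator $i$ is displaced by $\pm\rho$, already visit every point of these arcs. Nevertheless, subexponential sensitivity on the same arcs requires a number of transients proportional to $N$. For this model, this gives a rigorous form of the observation of Pikovsky (2018).

## 6 Conclusion

We studied the estimation of $M$ frequency components from finitely many synchronizing transients of a stable analytic phase model. The sensitivity is always at least linear in $M$, and it is at least exponential below the swept length $2\pi(N-1)$. For $N\ge3$, a single transient of a suitable network approaches both limits. It remains open whether the order $M$ itself can be attained and what happens exactly at the threshold.

## References

Boullé, N., Halikias, D., Otto, S. E., and Townsend, A. A zero-one law for one-shot system identification. arXiv:2607.15832, 2026.

Dönmez, B. and Rink, B. Reconstructing resonant phase oscillator interactions from noisy time series. arXiv:2605.08993, 2026.

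Ehler, M. and Gröchenig, K. Quantitative constraints for stable sampling on the sphere. arXiv:2601.04119, 2026.

Gröchenig, K., Romero, J. L., Unnikrishnan, J., and Vetterli, M. On minimal trajectories for mobile sampling of bandlimited fields. *Applied and Computational Harmonic Analysis*, 39, 2015.

Hashimoto, Y., Ikeda, M., Nakao, H., and Kawahara, Y. Operator-theoretic analysis of mutual interactions in synchronized dynamics. arXiv:2208.06186, 2022.

Jaming, P., Negreira, F., and Romero, J. L. The Nyquist sampling rate for spiraling curves. *Applied and Computational Harmonic Analysis*, 52, 2021.

Kuramoto, Y. *Chemical Oscillations, Waves, and Turbulence*. Springer, 1984.

Landau, H. J. Necessary density conditions for sampling and interpolation of certain entire functions. *Acta Mathematica*, 117:37–52, 1967.

Levnajić, Z. and Pikovsky, A. Network reconstruction from random phase resetting. *Physical Review Letters*, 107:034101, 2011.

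Li, Z., Lu, F., Maggioni, M., Tang, S., and Zhang, C. On the identifiability of interaction functions in systems of interacting particles. *Stochastic Processes and their Applications*, 132, 2021.

Nakao, H. Phase reduction approach to synchronisation of nonlinear oscillators. *Contemporary Physics*, 57:188–214, 2016.

Panaggio, M. J., Ciocanel, M.-V., Lazarus, L., Topaz, C. M., and Xu, B. Model reconstruction from temporal data for coupled oscillator networks. arXiv:1905.01408, 2019.

Pikovsky, A. Reconstruction of a random phase dynamics network from observations. *Physics Letters A*, 382:147–152, 2018.

Platte, R. B., Trefethen, L. N., and Kuijlaars, A. B. J. Impossibility of fast stable approximation of analytic functions from equispaced samples. *SIAM Review*, 53:308–318, 2011.

Qian, L. On the regularized Whittaker–Kotel'nikov–Shannon sampling formula. *Proceedings of the American Mathematical Society*, 131:1169–1176, 2003.

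Schmeisser, G. and Stenger, F. Sinc approximation with a Gaussian multiplier. *Sampling Theory in Signal and Image Processing*, 6:199–221, 2007.

# Appendix

## A Construction of the transients

We prove Proposition 8. Throughout, $\eta>0$ is sufficiently small in terms of $N$, $\delta$, and $\alpha$. The constants in $O(\eta^j)$ depend only on $N$.

### A.1 Four or more oscillators

**Stages.** For $1\le r<N$, we call a compact time interval a *stage $r$* if it satisfies two conditions. First, $\theta_k-\theta_m$ increases by more than $2\pi$ whenever $k\le r<m$. Second, for some function $v(t)>0$,

$$|\dot\theta_k-v|\le\sigma v\quad(k\le r),\qquad|\dot\theta_k|\le\sigma v\quad(k>r). \tag{5}$$

For a sufficiently small $\sigma=\sigma(N,\alpha)$, a solution with all $N-1$ stages is $\alpha$-dominant. Indeed, fix $i$. Let $I_k$ be stage $k$ if $k<i$ and stage $k-1$ if $k>i$, and let $\beta_k=4^{-|k-i|}$. As $\sigma\to0$, the ratio $r_{k,m}$ tends to $1$ if $k$ lies between $i$ and $m$, and to $0$ otherwise. The limit of the left-hand side of (3) is therefore at most $2\beta_k/3$. We fix such a $\sigma$ before choosing $\eta$.

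**The model.** Put $z=\theta_1-\theta_2$. Choose a smooth periodic function $p$ with $0\le p\le1$ and $|p'|\le2/\eta$ that equals $1$ on $[8\eta,14\eta]$ and is supported in $[7\eta,15\eta]$ modulo $2\pi$. Put

$$P=p(\theta_3-\theta_1)-p(\theta_4-\theta_1).$$

Our model is

$$\begin{aligned}
\dot\theta_1&=u(z)+a(z)+R\,(P-b(z)),\\
\dot\theta_2&=u(z),\\
\dot\theta_k&=\lambda_k\sin(\theta_2-\theta_k)\qquad(k\ge3).
\end{aligned} \tag{6}$$

Here, $s_k=(k-2)(2\pi+\eta)$ for $k\ge2$ and $\lambda_k=e^{(s_3-s_k)/\nu}$, so that $\lambda_3=1$. We choose $\nu>0$ small after $\eta$, and we choose $R$ large at the end.

We first prescribe $\theta_2(t)$ and $z(t)$ for $t\ge0$ and let the last line of (6) determine the other phases. We then read off the functions $u,a,b$. Finally, we extend the solution backward in time.

**Step 1: Motion of oscillator 1.** Let $\theta_3(0)=10\eta$ and $\theta_k(0)=0$ for $k\ge4$. Keep $\theta_2=0$ until the time $t_1$ at which $\theta_3=\eta^2$. On $[0,t_1]$, let $z$ be the affine function of $\theta_3$ with $z(0)=\eta$ and $z(t_1)=2\pi-\eta$. Then $\dot z>0$, $\dot z(0)>1$, and $|\dot\theta_3|=O(\eta)\dot z$. Oscillators $2,4,\dots,N$ rest. Hence (5) holds with $r=1$.

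**Step 2: Stages $2,\dots,N-1$.** After $t_1$, let $s=\theta_2$ solve $\dot s=e^{(s_3-s)/\nu}$ until $s=s_N+\eta$, and keep it constant afterward. For $k\ge3$, put

$$y_k=s-\theta_k-2\pi(k-2),\qquad H_k=e^{(s-s_k)/\nu},\qquad q_k=\frac{d\theta_k}{ds}=H_k\sin y_k.$$

For $s\le s_k$, we have $|q_k|\le H_k$. Thus, $\theta_k$ varies by at most $\nu$ on $[0,s_k]$, and $q_k\to0$ uniformly on $[0,s_k-\eta/4]$ as $\nu\to0$. In particular, $0<y_k(s_k)<(N-1)\eta$.

For $s\ge s_k$, the equation $dy_k/ds=1-H_k\sin y_k$ keeps $y_k$ in $(0,1)$. Indeed, the derivative is positive at $y_k=0$. It is at most $1$ on $(0,1)$, so $y_k<N\eta<1$ up to $s_k+\eta/8$. From then on, $H_k\ge H_0:=e^{\eta/(8\nu)}$, so the derivative is negative at $y_k=1$.

Differentiating $q_k$ gives

$$\frac{d}{ds}(q_k-1)=\frac1\nu-\Big(H_k\cos y_k-\frac1\nu\Big)(q_k-1).$$

For $s\ge s_k+\eta/8$ and small $\nu$, we have $H_k\cos y_k-1/\nu\ge H_0/4$. At $s_k+\eta/8$, we have $|q_k-1|\le H_0$. Therefore, for $s\ge s_k+\eta/4$,

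$$|q_k-1|\le H_0e^{-\eta H_0/32}+\frac4{\nu H_0}\longrightarrow0\qquad(\nu\to0).$$

On $[s_k,s_k+\eta/4]$, the function $q_k$ is positive and its integral is at most $\eta/4+y_k(s_k)$. For small $\nu$, we conclude that

$$\int_0^{s_N+\eta}\big|q_k-\mathbf 1_{\{s>s_k\}}\big|\,ds=O(\eta). \tag{7}$$

At $s=s_N+\eta$, we have $\sin y_k=q_k/H_k$, which gives $y_k<\eta$. Afterward, $y_k$ decreases to $0$.

We fix $\nu$ and smooth the two corners of $\theta_2(t)$, keeping it nondecreasing and equal to $0$ on $[0,t_1]$. If we do this on sufficiently short time intervals, the phases $\theta_k$ ($k\ge3$) change arbitrarily little in $C^1$ on compact time intervals. They still converge monotonically once $\theta_2$ is constant. Hence the bounds on positions and total variations persist, as do the velocity estimates away from the two corners.

For $2\le r<N$, let $J_r$ be the time interval on which $s_r+\eta/4\le\theta_2\le s_{r+1}-\eta/4$. Extend $z$ smoothly beyond $t_1$ so that $\dot z>0$, $\dot z\le\sigma\dot\theta_2$ on each $J_r$, and $z=2\pi-e^{-t}$ for large $t$. On $J_r$, the phase $\theta_2$ increases by $2\pi+\eta/2$. By the estimates on $q_k$, the interval $J_r$ is a stage $r$ with $v=\dot\theta_2$, provided that $\nu$ was chosen small enough.

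**Step 3: The coupling functions.** Since $z$ is a diffeomorphism from $[0,\infty)$ onto $[\eta,2\pi)$, we can define

$$u(z(t))=\dot\theta_2(t),\qquad a(z(t))=\dot z(t),\qquad b(z(t))=P(t).$$

Near $z=\eta$, we have $u=0$, $a>1$, and $b=1$. Near $z=2\pi$, we have $u=b=0$ and $a=2\pi-z$. We extend the three functions smoothly and periodically so that

- $u=0$ on $[0,\eta]$,
- $a(z)=-z$ near $0$, and $a\ge1$ on $[\eta/2,\eta]$,
- $b=0$ on $[0,\eta/2]$, and $b\le1$ on $[\eta/2,\eta]$.

The prescribed trajectory now solves (6) for every $R$, and it synchronizes. Near synchronization, (6) reduces to $\dot z=-z$, $\dot\theta_2=0$, and its last line. Thus, the model is stable.

We claim that

$$b\le1/2\quad\text{on }[2\pi-2\eta,2\pi]. \tag{8}$$

There are three cases.

- If $t\le t_1$ and $z\ge2\pi-2\eta$, then $\theta_3=O(\eta^2)$. Hence $\theta_3-\theta_1\in[\eta,3\eta]$ modulo $2\pi$, and $P\le0$.
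- If $t\ge t_1$ and $\theta_2\le s_3$, then $|\theta_3-\theta_4|\le2\eta^2$ for small $\nu$. Hence $P\le4\eta$.
- If $\theta_2\ge s_3$, then $\theta_3-\theta_1\equiv-y_3-z$ lies in $[-2,2\eta]$ modulo $2\pi$. Hence $P\le0$.

This proves (8).

**Step 4: Completion of stage 1.** We follow the solution backward from $t=0$ until $z=-2\eta$. As long as $P=1$, the motion has two parts.

For $z\in[\eta/2,\eta]$, we have $\dot z\ge1$. Oscillators $2,4,\dots,N$ rest, $|\dot\theta_3|\le11\eta$, and $\theta_3$ changes by $O(\eta^2)$.

For $z\in[-2\eta,\eta/2]$, the choice of $b$ and (8) give $\dot z\ge R/2-\|a\|_\infty$. The velocities of oscillators $2,\dots,N$ are bounded independently of $R$, so their displacements tend to $0$ as $R\to\infty$.

Consequently, for large $R$, we have $\theta_3-\theta_1\in(8\eta,14\eta)$ and $|\theta_4-\theta_1|<3\eta$ throughout. Thus, $P=1$ does hold until $z=-2\eta$. We take this point as the initial state.

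The interval from this point to $t_1$ satisfies (5) with $r=1$ and $v=\dot\theta_1$. On it, each $\theta_1-\theta_m$ with $m\ge2$ increases by at least $2\pi+\eta/2$. It is therefore a stage 1.

Stage 1 contributes at most $2\pi+O(\eta)$ to each $\Lambda_i$. After $t_1$, the variation of $z$ is $\eta$, so (7) bounds the remaining contribution by $s_N+O(\eta)$. Hence $\Lambda_i\le2\pi(N-1)+O(\eta)$. $\square$

### A.2 Three oscillators

Put $z=\theta_1-\theta_2$ and $w=\theta_3-\theta_2$. The velocities of the three oscillators move $(z,w)$ in the directions $(1,0)$, $(-1,-1)$, and $(0,1)$, any two of which are independent. Thus, every vector field

$$X_1(z)+X_2(w)+X_3(w-z) \tag{9}$$

with smooth periodic $\mathbb R^2$-valued functions $X_j$ comes from a pairwise model, provided that it vanishes at the origin. The normalization $\Gamma_{i,k}(0)=0$ is obtained by replacing $X_j$ with $X_j-X_j(0)$.

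**The curve.** Let $W:[-6\eta,2\pi]\to\mathbb R$ be the piecewise linear function whose graph has the vertices

$$(-6\eta,-11\eta),\quad(2\eta,5\eta),\quad(2\pi-5\eta,-8\eta),\quad(2\pi,2\pi).$$

Its first piece is $w=2z+\eta$. We smooth the two corners on intervals of length $\eta^3$, keeping $W'$ between the adjacent slopes. This changes $W$ by $O(\eta^2)$. Evaluation at $z=-6\eta,-5\eta,0$ gives

$$\eta/2\le W(z+2\pi)-W(z)\le2\pi-\eta/2\qquad(-6\eta\le z\le0). \tag{10}$$

The graph has $\Lambda_i\le4\pi+O(\eta)$ for each $i$. It contains the following compact subarcs, none of which includes the final point.

- On a subarc of the first two pieces, $z$ changes by more than $2\pi$, and $|dw|,|d(w-z)|\le2|dz|$.
- On a subarc of the second piece, $w-z$ changes by more than $2\pi$, and $|dw|=O(\eta)|d(w-z)|$.
- On a subarc of the third piece, both $w$ and $w-z$ change by more than $2\pi$. Moreover, $|dz|=O(\eta)|d(w-z)|$ and $|d(w-z)|\le|dw|$.

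Up to sign, each oscillator sees two of the functions $z$, $w$, and $w-z$. For each of these pairs, the subarcs give $r_{k,m}r_{m,k}=O(\eta)$. Weights satisfying (3) exist as soon as $4(r_{k,m}r_{m,k})^\alpha<1$. It therefore suffices to realize the graph as a trajectory, up to an arbitrarily small $C^1$ error.

**The model.** Choose a smooth periodic function $a$ with $a(z)=-z$ near $0$ and $a>0$ on $[\eta/2,2\pi)$. Choose a smooth periodic function $g$ with $g=aW'+\sin W$ on $[\eta/2,2\pi]$. Define

$$\Phi(z,w)=2\cos(w-z-\eta)-\cos(w-\eta)=\varrho(z)\cos(w-\eta-\vartheta(z)),$$

where $2e^{\sqrt{-1}z}-1=\varrho(z)e^{\sqrt{-1}\vartheta(z)}$. Near $z=0$, we have $\vartheta(z)=2z+O(z^3)$. Together with (10), this gives

$$\Phi(z,W(z))>\Phi(z,W(z+2\pi))\qquad(-6\eta\le z\le0).$$

Hence there is a smooth periodic function $\phi$ such that $\Psi(z,w)=\Phi(z,w)-\phi(z)$ vanishes on the graph over $[\eta,2\pi]$ and is positive on the graph over $[-6\eta,\eta)$. Indeed, the first requirement determines $\phi$ on $[\eta,2\pi]$. The displayed inequality gives the second requirement on $[-6\eta,0]$, and we are free to choose $\phi$ on $(0,\eta)$.

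The vector field

$$(\dot z,\dot w)=\big(a(z),\,g(z)-\sin w\big)+R\,\Psi(z,w)\,(1,2)$$

has the form (9) and vanishes at the origin. Since $W'=2$ on $[\eta/2,\eta]$, the graph over $[\eta/2,2\pi)$ is a trajectory for every $R>0$. It converges to $(2\pi,2\pi)$.

After division by $R$, the field converges to $\Psi\cdot(1,2)$ as $R\to\infty$. This limit is nonzero and tangent along the graph over $[-6\eta,\eta/2]$. Thus, the backward continuation of the trajectory converges to that part of the graph in $C^1$.

Finally, consider the linearization at $(2\pi,2\pi)$. The tangent $(1,W')$ is an eigenvector with eigenvalue $-1$. At this point, $\Psi_z=-W'\Psi_w$ and $\Psi_w=\sin\eta$. Taking the trace shows that the other eigenvalue is $-1+R(2-W')\sin\eta$. It is negative because $W'>2$ there, so the model is stable. $\square$

## B Proofs

We use two classical inequalities for $h\in\mathcal T_M$. They are Bernstein's inequality $\|h'\|_\infty\le M\|h\|_\infty$, which also applies to the derivatives of $h$, and the growth bound $|h(\zeta)|\le e^{M|\operatorname{Im}\zeta|}\|h\|_\infty$. By shifting each transient by an element of $2\pi\mathbb Z^N$, we assume that its class $x^l(t)$ tends to $0$.

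**Proof of Lemma 4.** By dividing $\ell$ among the curves and intersecting the resulting subspaces, it suffices to treat one curve. By the Weierstrass theorem, there is a polynomial $q>\max_k|\dot\gamma_k|$ whose integral $\ell_0$ over the parameter interval is less than $\ell$. We reparametrize the curve by a primitive of $q$. Then $\gamma$ is analytic on $[0,\ell_0]$ and $|\gamma_k'|<1$.

Choose $b>0$ and $v<1$ such that $\ell_0+4b<\ell$ and every $\gamma_k$ is holomorphic with $|\gamma_k'|\le v$ near the rectangle

$$[-2b,\ell_0+2b]+\sqrt{-1}\,[-b,b].$$

On this rectangle, $|\operatorname{Im}\gamma_k(\zeta)|\le v|\operatorname{Im}\zeta|$. Put $F=\sum_kf_k\circ\gamma_k$ and $\|f\|=\max_k\|f_k\|_\infty$. Then

$$|F(\zeta)|\le n\|f\|e^{Mv|\operatorname{Im}\zeta|}.$$

We require $F$ to vanish on $(\pi/M)\mathbb Z\cap[-2b,\ell_0+2b]$. For large $M$, these are at most $\ell M/\pi$ real linear conditions.

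Fix $t\in[0,\ell_0]$, and let $M\ge\pi/b$. Choose zeros $\xi_-\in[t-2b,t-b]$ and $\xi_+\in[t+b,t+2b]$ of $\cos M\xi$. With $\beta=(1-v)/(2b)$, the function

$$G(\zeta)=\frac{F(\zeta)\,e^{-\beta M(\zeta-t)^2}}{\sin M\zeta}$$

is holomorphic on $[\xi_-,\xi_+]+\sqrt{-1}\,[-b,b]$. At a boundary point $\zeta=\xi+\sqrt{-1}\,y$, we have $|\sin M\zeta|\ge e^{M|y|}/4$ and $\beta y^2\le(1-v)|y|/2$. Therefore,

$$|G(\zeta)|\le4n\|f\|\exp\Big(-\frac{M(1-v)|y|}2-\beta M(\xi-t)^2\Big)\le4n\|f\|e^{-M(1-v)b/2}.$$

The last step uses that $|y|=b$ or $|\xi-t|\ge b$. Since $|F(t)|\le|G(t)|$, the maximum principle completes the proof. $\square$

**Proof of Lemma 5.** Let $\bar\Gamma$ be the induced vector field on the quotient space. By Lyapunov's theorem and the continuity of $D\bar\Gamma$, there are an inner product and $\lambda>0$ such that

$$\langle\bar\Gamma(x)-\bar\Gamma(y),x-y\rangle\le-2\lambda|x-y|_*^2$$

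on every sufficiently small ball $U$. For small $\mu_0$, it follows that $\frac{d}{dt}|\tilde x|_*\le-\lambda|\tilde x|_*$, and the same holds for $x$. Thus, both solutions remain in $U$, and the first estimate holds. Moreover, almost everywhere,

$$\frac d{dt}|\tilde x-x|_*\le-2\lambda|\tilde x-x|_*+C\mu e^{-\lambda(t-T)}.$$

Hence $\int_T^\infty|\tilde x-x|_*\,dt\le C(|\tilde\theta(T)-\theta(T)|+\mu)$. The second estimate follows by integrating

$$\Big|\frac d{dt}(\tilde\theta-\theta)\Big|\le C|\tilde x-x|_*+\mu|\tilde x|_*.\qquad\square$$

**Proof of Theorem 2.** Choose $U$ as in Lemma 5, so small that $|\psi_{1,2}|\le1$ on $U$. Choose $T>0$ with $x^l(T)\in\frac12U$ for all $l$.

By Sard's theorem, there is $y\in[2,3]$ such that $y+2\pi\mathbb Z$ contains no critical value of any $\psi^l_{1,2}$ on $[0,T]$. Put $\Delta(s)=\operatorname{dist}(s,y+2\pi\mathbb Z)$. Each $\psi^l_{1,2}$ meets $y+2\pi\mathbb Z$ finitely many times on $[0,T]$, always with nonzero derivative. Hence

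$$\int_0^T\big(1+M\Delta(\psi^l_{1,2}(t))\big)^{-2}dt\le C/M. \tag{11}$$

Using the Fejér kernel, define

$$h(s)=(1-\cos s)\bigg(\frac{\sin(M(s-y)/2)}{M\sin((s-y)/2)}\bigg)^2.$$

Then $h\in\mathcal T_M$, $\|h\|_\infty\ge h(y)\ge1$, and $|h(s)|\le C(1+M\Delta(s))^{-2}$. Let $f_{1,2}=\delta h/\|h\|_\infty$, and let all other components of $f$ vanish.

As long as $|\tilde\theta^l-\theta^l|\le1/M$, the term $|f(\tilde\theta^l)|$ is at most $C\delta$ times the integrand in (11). Gronwall's inequality then gives $|\tilde\theta^l-\theta^l|\le C\delta/M$. If $C\delta<1$, this bound extends to all of $[0,T]$ by continuity.

On $U$, we have $|f(x)|\le C\delta M^{-2}|x|_*$. For large $M$, Lemma 5 gives $D(f)\le C\delta/M$. $\square$

**Proof of Theorem 3.** Put $n=N-1$, and write $f_k=f_{i,k}$. By the assumption on $d$, we can choose $\rho>0$ and $\ell$ with

$$\Lambda_i+\sum_{k\ne i}(2\pi-|E_k|)+2n\rho<\ell<\pi(2n-d).$$

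Choose $U$ as in Lemma 5, so small that all $|\psi_{i,k}|\le\rho$ on $U$. Choose $T>0$ with $x^l(T)\in\frac12U$ for all $l$. We apply Lemma 4 to the following curves in $\mathbb R^n$:

- the curves $(\psi^l_{i,k}(t))_{k\ne i}$ for $0\le t\le T$,
- the segment $[-\rho,\rho]$ on each coordinate axis,
- a segment of length $2\pi-|E_k|$ on the $k$th axis that covers the complement of $E_k$.

We also impose the $n$ conditions $f_k'(0)=0$. For large $M$, the resulting space $V_M$ has dimension at least $2nM-\ell M/\pi-n\ge dM$. Let $c_0$ be the constant in Lemma 4.

On the $k$th axis, the sum in Lemma 4 equals $f_k$, because the other functions vanish at $0$. Thus, $|f_k|\le e^{-c_0M}\|f\|$ outside $E_k$, which proves property 1. For $|s|\le\rho$, Taylor's theorem and Bernstein's inequality give

$$|f_k(s)|\le\|f\|\min\{e^{-c_0M},M^2s^2\}\le Me^{-c_0M/2}\|f\|\,|s|. \tag{12}$$

Put $\xi=\tilde\theta^l-\theta^l$. On $[0,T]$, we have $|f(\theta^l)|\le e^{-c_0M}\|f\|$. By Bernstein's inequality,

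$$|\dot\xi|\le(C+2nM\|f\|)|\xi|+e^{-c_0M}\|f\|. \tag{13}$$

If $\|f\|\le c_0/(4nT)$, Gronwall's inequality gives $|\xi|\le Ce^{-c_0M/2}\|f\|$ on $[0,T]$. In particular, $\tilde x^l(T)\in U$ for large $M$.

By (12), Lemma 5 applies with $\mu=CMe^{-c_0M/2}\|f\|$. We obtain $D(f)\le CMe^{-c_0M/2}\|f\|$, which proves property 2. The last assertion follows by taking every $E_k$ to be the whole circle. $\square$

**Proof of Proposition 7.** Choose $T$ so that $[0,T]$ contains all the intervals in the definition of dominance. Fix $i$, write $f_k=f_{i,k}$ and $\psi_k=\psi_{i,k}$, and put

$$F(t)=\sum_{k\ne i}f_k(\psi_k(t)),\qquad0\le t\le T.$$

Let $[\,\cdot\,]$ be the $\alpha$-Hölder seminorm, taken on $\mathbb R$ for $f_k$ and on $[0,T]$ for $F$.

For $s,t\in I_k$, we have

$$|s-t|\le C|\psi_k(s)-\psi_k(t)|,\qquad|\psi_m(s)-\psi_m(t)|\le r_{k,m}|\psi_k(s)-\psi_k(t)|.$$

Thus, the seminorm of $f_k$ on $\psi_k(I_k)$ is at most $C[F]+\sum_{m\ne i,k}r_{k,m}^\alpha[f_m]$. This interval contains a period, and the seminorm of a periodic function on $\mathbb R$ is at most twice its seminorm on a closed period interval. Hence

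$$[f_k]\le C[F]+2\sum_{m\ne i,k}r_{k,m}^\alpha[f_m].$$

We divide by $\beta_k$, take the maximum over $k$, and use (3). This gives $\max_k[f_k]\le C[F]$.

Taylor's theorem with step $1/M$ and Bernstein's inequality give

$$\|f_k'\|_\infty\le M^{1-\alpha}[f_k]+\frac{\|f_k''\|_\infty}{2M}\le M^{1-\alpha}[f_k]+\frac12\|f_k'\|_\infty.$$

Thus, $\|f_k'\|_\infty$ and $\|\dot F\|_\infty$ are at most $CM^{1-\alpha}[F]$. For any $h>0$, we treat time increments shorter and longer than $h$ separately and obtain

$$[F]\le C(Mh)^{1-\alpha}[F]+2h^{-\alpha}\|F\|_\infty.$$

Taking $h=c/M$ with small $c$ gives $[F]\le CM^\alpha\|F\|_\infty$. Since $f_k(0)=0$, we conclude that

$$\|f_k\|_\infty\le CM^\alpha\|F\|_\infty,\qquad\|f_k'\|_\infty+\|\dot F\|_\infty\le CM\|F\|_\infty. \tag{14}$$

It remains to bound $F$ by the data. Put $\xi=\tilde\theta_i-\theta_i$. Subtracting the two differential equations and using (14), we have

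$$|\dot\xi-F|\le C\epsilon(1+M\|F\|_\infty).$$

We average over a subinterval of $[0,T]$ of length $h$ that contains a maximum point of $|F|$. Since $|\xi|\le\epsilon$, this gives

$$\|F\|_\infty\le ChM\|F\|_\infty+\frac{2\epsilon}h+C\epsilon(1+M\|F\|_\infty).$$

For $h=c/M$ and $\epsilon\le c/M$ with small $c$, we obtain $\|F\|_\infty\le CM\epsilon$. Since $i$ is arbitrary, (14) proves (2). $\square$

**Proof of Theorem 6.** Take the model and the solution from Proposition 8. We show that their properties persist under small changes of the initial state and $C^1$-small changes of the functions $\Gamma_{i,k}$ that preserve $\Gamma_{i,k}(0)=0$.

Stability is an open condition. Dominance consists of strict inequalities on compact time intervals, where solutions and their velocities depend continuously on the model and the initial state. The swept length up to a fixed time $T_1$ is continuous for the same reason. For large $T_1$, Lemma 5 shows that the perturbed solution synchronizes and sweeps a length at most $C|\tilde x(T_1)|_*$ after $T_1$. This length can be made arbitrarily small, so the strict bound on $\max_i\Lambda_i$ persists.

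The union of the spaces $\mathcal T_M$ is dense in the periodic $C^1$ functions that vanish at $0$. Hence these properties hold on a nonempty open set of models in some $\mathcal P_{M_0}$ and initial states. Proposition 7 now gives (2).

Finally, (2) gives $\|f\|/D(f)\le CM^{1+\alpha}$ for $f\neq0$ with $D(f)\le1/(CM)$. Otherwise, the ratio is at most $CM\|f\|$, which tends to $0$ with $f$. This proves the bound on $\kappa_M$. $\square$

**Proof of Corollary 11.** The sums in (4) have positive real part, so their principal arguments are analytic. We have $\Gamma^A=2\Gamma^0/(M(M+1))$ with $\Gamma^0$ independent of $M$. By Remark 1, we may compute $\Lambda_i$ and $D$ without the prefactor.

Apply Theorem 3 to $\Gamma^0$. For large $M$, the space $V_M$ contains an $f$ with $\|f\|=1$ whose frequency components $1,\dots,M_0$ vanish. Write

$$f_{i,k}(s)=\operatorname{Im}\sum_{M_0<j\le M}b_k^j\big(e^{\sqrt{-1}js}-1\big).$$

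Then $\max|b_k^j|\ge1/(2M)$. For $j>M_0$ and $\tau>0$, put $\tilde a^j_{i,k}=\tau b_k^j$ for $k\ne i$ and $\tilde a^j_{i,i}=1-\tau\sum_{k\ne i}b_k^j$. Leave the other entries unchanged.

For fixed $M$, this perturbs $\Gamma^0$ by $\tau f+r_\tau$, where $r_\tau(0)=0$ and $\|r_\tau\|_{C^1}=O(\tau^2)$. The remainder adds $O(\tau^2)$ to the right-hand side of (13) and to $\mu$ in Lemma 5. Hence the data change by at most $2e^{-cM}\tau$ for small $\tau$.

On the other hand, the parameters change by at least $\tau/(2M)$. Since $\sup_\theta|f(\theta)|\ge1$, the function (4) changes by at least $\tau/(M(M+1))$ for small $\tau$. Decreasing $c$ absorbs the polynomial factors. $\square$

**Proof of Corollary 12.** The difference $\psi=\psi_{1,2}$ solves $\dot\psi=g(\psi)$ with a periodic function $g$ satisfying $g(0)=0$ and $g'(0)<0$. Thus, $g$ has another zero $\psi_*\in(0,2\pi)$.

A transient converging to $0$ is monotone and cannot meet $\psi_*$ or $\psi_*-2\pi$. The finitely many transients therefore lie in one compact interval of length less than $2\pi$. In the proof of Theorem 3, we use this interval in place of the curves $\psi^l_{1,2}$ and its length in place of $\Lambda_1$. With $E_2$ the whole circle, the rest of the proof is unchanged. $\square$

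**Proof of Corollary 13.** As long as the phases lie in an interval of length $\pi/3$, the mean value theorem gives

$$\dot\psi_{i,k}=\frac1N\sum_m\big(\sin(\theta_m-\theta_k)-\sin(\theta_m-\theta_i)\big)=-\chi_{i,k}(t)\,\psi_{i,k},\qquad\tfrac12\le\chi_{i,k}\le1.$$

Hence this condition is preserved, and $|\dot\psi_{i,k}(t)|\le\rho e^{-t/2}$. We obtain

$$\Lambda_i\le2L\rho<(N-1)\rho=\sum_{k\ne i}|E_k|,$$

so Theorem 3 applies. $\square$
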